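\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Dom}{Dom}

\begin{document}

\title{Controlled Flows with Fractional Derivative Feedback:\\ The Critical Orders $3/2$ and $5/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gough's quantum PID controller (arXiv:1701.06355) feeds back at most one derivative of the integrated homodyne readout $Y$. We determine how much further one can differentiate. The plant is a finite-level system without scattering. The $k$th readout enters its Hamiltonian through a square-integrable filter, and through one derivative of order $\alpha_k\ge1$ multiplying an operator $F_k$. We show that, as the detector bandwidth tends to infinity, the closed-loop evolution of system and field converges strongly to a unitary process if and only if $\alpha_k<3/2$ whenever $F_k\neq0$, and $\alpha_k+\alpha_l<5/2$ whenever $[F_k,F_l]\neq0$. For a common order, the threshold is therefore $3/2$ if the feedback operators commute and $5/4$ if they do not. Below the threshold, the limit retains the non-demolition property and the usual output equation. At and above it, no deterministic Hamiltonian counterterm restores convergence and, unless only scalar $F_k$ are responsible, the system loses a fixed amount of fidelity in arbitrarily short time.
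\end{abstract}

\section{Introduction}

Derivative action lets a controller anticipate its plant, and it also amplifies the noise of the sensor. In classical engineering one can respond by building a better sensor. In homodyne detection the white noise in the photocurrent is the vacuum fluctuation of the field, and it is present even for a perfect detector. We should therefore expect a definite limit to the amount of differentiation that an ideal quantum feedback loop can support. Our aim is to locate this limit.

Feedback proportional to the photocurrent $\dot Y$ is due to Wiseman and Milburn \cite{WM,Wiseman}, and was recast as a series product by Gough and James \cite{GJ}. Bouten and van Handel \cite{BvH} introduced controlled flows, whose coefficients are functionals of the measurement record. Gough \cite{Gough} developed this into a theory of modulated feedback and derived the extra terms that appear in the input-output relations. He combined it with the series product to obtain a PID controller built from $\int Y$, $Y$ and $\dot Y$. We count derivatives from $Y$, as he does. His linear modulators then cover orders below $1/2$, where the Hamiltonian exists at each instant, and the series product covers order $1$. A note in \cite{Gough} suggests that one would not wish to go higher.

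Later work has avoided the wide-band limit at higher orders. Chen et al.\ \cite{Chen} leave out the derivative of the photocurrent because it is so singular. The controllers of \cite{Kalman,HH} differentiate a filtered estimate, which is again of order $1$. Vujnovi\'c \cite{Vuj} studies derivative feedback on an oscillator at finite bandwidth, and Nurdin \cite{Nurdin} treats controlled flows with bounded coefficients. We know of no construction of the wide-band closed loop for any order above $1$. Allowing fractional orders, as Podlubny did for classical PID control \cite{Pod}, we shall construct it in exactly the range where it exists.

The exponents have a classical origin. Feedback of order $\alpha$ drives the system with fractional noise of Hurst index $\frac32-\alpha$, so order $5/4$ corresponds to the index $1/4$ at which the L\'evy area diverges, see Coutin and Qian \cite{CQ}. Hairer \cite{Hairer} showed that at and below this index, if the noise amplitude is sent to zero at the right rate, one obtains a diffusion along Lie brackets. These results suggest the answer but leave two things to be done. First, convergence of the classical equations yields only an \emph{isometry} on Fock space, whereas the passage between input and output pictures in \cite{Gough} needs a unitary. Second, divergence of one term of a perturbation series does not by itself exclude convergence of a bounded solution at fixed gain, especially if counterterms are allowed. Our proofs use no rough path theory.

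In Section \ref{sec:rot} we study the random rotation that the controller applies to the system. In Section \ref{sec:unit} we prove unitarity by using Gough's modified input-output relation to bound a photon number. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:ex} gives examples.

\subsection{Controlled Evolutions}

The initial space is $\mathbb C^d$ and there are $n$ input fields $B_k$. All processes are adapted, so we may work on an arbitrary finite horizon $[0,T]$. The control processes are $Z_k=B_k+B_k^*$. We identify them with independent Wiener processes, with filtration $\mathcal F_t$, so that the joint space of system and field is $L^2(\mathbb P;\mathbb C^d)$. We write $|\cdot|$ for the Hilbert--Schmidt norm of a matrix and $\|\cdot\|_p$ for the norm in $L^p(\mathbb P)$.

The exponential vectors are $e(f)=\exp\sum_k(\int f_k\,dZ_k-\frac12\int f_k^2\,dt)$. Let $\mathcal E$ be the span of the vectors $\psi_0\otimes e(f)$ with $f$ bounded. The annihilation density $D_{k,s}e(f)=f_k(s)e(f)$ is the Malliavin derivative, and
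\[
\|Dw\|^2=\int_0^T\|D_sw\|^2ds=\sum_k\int_0^T\|D_{k,s}w\|^2ds
\]
is the quadratic form of the photon number. The space $\mathcal E$ is a core for $D$ and for the creation and annihilation operators. For this background see \cite{Par,Nualart}.

Let $L_k$ and $H=H^*$ be adapted matrix-valued processes, with $L_k$ bounded and $H$ having integrable paths. The Hudson--Parthasarathy equation \cite{HP} with $SLH$-coefficients $(I,L,H)$ is
\[
dU_t=\Big\{\sum_k\big(L_k\,dB_k^*-L_k^*\,dB_k-\tfrac12L_k^*L_k\,dt\big)-iH\,dt\Big\}U_t,\qquad U_0=I.
\]
On $\mathcal E$ it says that $U_t(\psi_0\otimes e(f))=\psi_t\,e(f1_{(t,T]})$, where $\psi$ solves the classical linear equation
\begin{equation}\label{eq:sde}
d\psi=\sum_k(L_k+f_k)\psi\,dZ_k-\Big\{\sum_k\big(f_kL_k^*+\tfrac12L_k^*L_k\big)+iH\Big\}\psi\,dt .
\end{equation}
We remove the Hamiltonian by passing to an interaction picture, in the manner of Doss and Sussmann \cite{Doss,Suss}. Let $R_t$ be the random unitary matrix with
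\begin{equation}\label{eq:R}
\dot R_t=-iH_tR_t,\qquad R_0=I,
\end{equation}
and put $R_{t,s}=R_tR_s^*$. Then
\begin{equation}\label{eq:RW}
U_t=R_tW_t,
\end{equation}
where $W$ has zero Hamiltonian and the bounded couplings $K_k=R^*L_kR$. The It\={o} rule shows that $W_t$, and hence $U_t$, extends to an isometry; see (\ref{eq:ito}) below. Unitarity will be proved where we need it.

For vacuum input we define the random matrix $V_t$ by $V_t\psi_0=U_t(\psi_0\otimes e(0))$. The reduced dynamics is $\varrho\mapsto\E[V_t\varrho V_t^*]$, and its entanglement fidelity is
\[
\mathsf f(t)=d^{-2}\,\E|\tr V_t|^2 .
\]

\subsection{Fractional PID Modulators}

The detector has a real impulse response $\rho_\eps(t)=\eps^{-1}\rho(t/\eps)$, where $\rho\in C_c^\infty(0,\infty)$ and $\int\rho=1$. Its bandwidth is of order $1/\eps$ and its delay is of order $\eps$. For $\beta>0$ let $I^\beta$ be causal convolution with $t^{\beta-1}/\Gamma(\beta)$, and let $I^0$ be the identity. The fractional derivative is $\partial^\beta=(d/dt)^mI^{m-\beta}$, for an integer $m\ge\beta$.

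Fix matrices $L_k$, self-adjoint matrices $H_0$ and $F_k$, locally square-integrable functions $G_k$ on $[0,\infty)$ with self-adjoint matrix values, and orders
\[
\alpha_k=1+\beta_k\ge1 .
\]
If $F_k=0$ the order plays no role and we set $\alpha_k=1$. The controlled Hamiltonian is
\begin{equation}\label{eq:H}
H_t^\eps=H_0+\sum_k\int_0^t\Phi_k^\eps(t-s)\,dZ_k(s),\qquad
\Phi_k^\eps=F_kh_k^\eps+G_k*\rho_\eps,\qquad h_k^\eps=\partial^{\beta_k}\rho_\eps .
\end{equation}
The term containing $F_k$ is $F_k\,\partial^{\alpha_k}(\rho_\eps*Z_k)$. The choice $G_k(t)=F_P+tF_I$ supplies proportional and integral action. For each $\eps>0$ this is a causal linear modulator in the sense of \cite{Gough}. We write $U^\eps,R^\eps,W^\eps,V^\eps,\mathsf f^\eps$ for the objects determined by $(I,L,H^\eps)$.

The kernel $h_k^\eps(t)=\eps^{-1-\beta_k}h_k^1(t/\eps)$ is smooth, and to the right of the support of $\rho_\eps$ it equals $\int(t-s)^{-1-\beta_k}\rho_\eps(s)\,ds/\Gamma(-\beta_k)$. With $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$, we have
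\begin{equation}\label{eq:h}
\hat h_k^\eps(\omega)=(i\omega)^{\beta_k}\hat\rho(\eps\omega),\quad
I^{\beta_k}h_k^\eps=\rho_\eps,\quad
|h_k^\eps(t)|\le Ct^{-1-\beta_k},\quad
\lim_{\eps\to0}h_k^\eps(t)=\frac{t^{-1-\beta_k}}{\Gamma(-\beta_k)}
\end{equation}
for $t>0$, where the limit is zero for integer $\beta_k$. Constants $C$ never depend on $\eps$.

\begin{definition}
The modulator is admissible if
\[
\alpha_k<\tfrac32\ \text{ whenever }F_k\ne0,\qquad\text{and}\qquad
\alpha_k+\alpha_l<\tfrac52\ \text{ whenever }[F_k,F_l]\ne0 .
\]
\end{definition}

\begin{theorem}\label{thm:main}
\textup{(a)} Suppose that the modulator is admissible. For every $t\geq0$ there is a unitary $U_t$ such that $U_t^\eps\to U_t$ and $U_t^{\eps*}\to U_t^*$ strongly as $\eps\to0$. The process $U$ is adapted, strongly continuous and independent of $\rho$. With $j_t(X)=U_t^*XU_t$ for system operators $X$, we have for all $s\le t$
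\begin{equation}\label{eq:Y}
U_t^*Z_k(s)U_t=Y_k(s)\triangleq Z_k(s)+\int_0^sj_r(L_k+L_k^*)\,dr .
\end{equation}
In particular, the $Y_k(s)$ with $s\le t$ commute with each other and with $j_t(X)$.

\textup{(b)} Suppose that the modulator is not admissible, and replace $H_0$ by any deterministic, self-adjoint, locally integrable $H_0^\eps(t)$. For every sequence $\eps_m\to0$, the set of times $t$ at which $V_t^{\eps_m}$ converges in $L^2(\mathbb P)$ has Lebesgue measure zero. The same is therefore true of the times at which $U_t^{\eps_m}$ converges strongly.

\textup{(c)} In the situation of \textup{(b)}, suppose that admissibility still fails when the $F_k$ are replaced by their traceless parts. Then there are $c,t_0>0$ such that
\[
\limsup_{\eps\to0}\frac1t\int_0^t\mathsf f^\eps(s)\,ds\le1-c\qquad(0<t\le t_0).
\]
These constants do not depend on $H_0^\eps$, and are unchanged if the $F_k$ are multiplied by non-zero real gains.
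\end{theorem}

\section{The Rotation Applied by the Controller}\label{sec:rot}

In this section and the next the modulator is admissible. Put
\[
\gamma_l=\min\Big(\{\tfrac12\}\cup\{\tfrac12-\beta_k:[F_k,F_l]\neq0\}\Big),\qquad\eta=\min_l(\gamma_l-\beta_l).
\]
Admissibility says exactly that $\eta>0$. We shall see that the rotated operator $R_t^*F_lR_t$ has regularity $\gamma_l$ in time, so that it can absorb $\beta_l$ derivatives.

\subsection{Two Fourier Estimates}

For a function $f$ on $[0,t]$ with values in a Hilbert space, extended by zero, let
\[
[f]_\nu^2=\int|\omega|^{2\nu}\|\hat f(\omega)\|^2d\omega .
\]

\begin{lemma}\label{lem:sob}
Let $0\le\nu<\gamma\le\frac12$. Suppose that $\|f(s)\|\le a$ for all $s$, and that $\int_0^{t-\tau}\|f(s+\tau)-f(s)\|^2ds\le b\tau^{2\gamma}$ for $0<\tau<t$. Then
\[
[f]_\nu^2\le C_{\nu,\gamma}\big(a^2t^{1-2\nu}+b\,t^{2\gamma-2\nu}\big).
\]
\end{lemma}

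\begin{proof}
For $\nu=0$ use Plancherel's theorem. For $\nu>0$ the same theorem shows that $[f]_\nu^2$ is a constant multiple of
\[
\int_0^\infty\tau^{-1-2\nu}\int_{\mathbb R}\|f(s+\tau)-f(s)\|^2ds\,d\tau .
\]
The inner integral is at most $2a^2\tau+b\tau^{2\gamma}$ for $\tau<t$, and at most $2a^2t$ for $\tau\ge t$.
\end{proof}

We say that a spectral density $\sigma$ has \emph{type} $(\nu,\kappa)$ if it is even, rapidly decreasing, continuously differentiable away from $0$, and
\[
\sigma(\omega)+|\omega\sigma'(\omega)|\le\kappa|\omega|^{2\nu}.
\]

\begin{lemma}\label{lem:bil}
Let $c$ be a covariance function whose density $\sigma=\hat c$ has type $(\nu,\kappa)$, with $0\le\nu<\frac12$. For bounded matrix-valued functions $f,g$ on $[0,t]$,
\[
\Big|\iint_{v<u}c(u-v)f(u)g(v)\,dv\,du\Big|\le C_\nu\,\kappa\,[f]_\nu[g]_\nu .
\]
\end{lemma}

\begin{proof}
Put $c_+=c1_{(0,\infty)}$. The integral equals $\frac1{2\pi}\int\hat c_+(\omega)\hat f(-\omega)\hat g(\omega)\,d\omega$, so it suffices to show $|\hat c_+(\omega)|\le C_\nu\kappa|\omega|^{2\nu}$. As $c$ is real we may take $\omega>0$. Since $\sigma$ is even and $\mathrm{p.v.}\int_0^\infty(1-x^2)^{-1}dx=0$,
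\[
\hat c_+(\omega)=\frac{\sigma(\omega)}2+\frac1{2\pi i}\,\mathrm{p.v.}\!\int\frac{\sigma(\lambda)}{\omega-\lambda}\,d\lambda
=\frac{\sigma(\omega)}2+\frac1{\pi i}\int_0^\infty\frac{\sigma(x\omega)-\sigma(\omega)}{1-x^2}\,dx .
\]
The last numerator is bounded by $\kappa\omega^{2\nu}|\int_1^xy^{2\nu-1}dy|$. The resulting integral in $x$ converges because $2\nu<1$.
\end{proof}

\subsection{Regularity and Convergence}

\begin{proposition}\label{prop:R}
For each $t$, the matrix $R_t^\eps$ converges in $L^2(\mathbb P)$ to a limit $R_t$ that does not depend on $\rho$. The maps $t\mapsto R_t^\eps\in L^2(\mathbb P)$ are equicontinuous on $[0,T]$. Moreover $A_k^\eps(t)=R_t^{\eps*}F_kR_t^\eps$ satisfies
\begin{equation}\label{eq:nik}
\int_0^{T-\tau}\E|A_k^\eps(s+\tau)-A_k^\eps(s)|^2ds\le C\tau^{2\gamma_k}\qquad(0<\tau<T).
\end{equation}
\end{proposition}

We close the estimates by differentiating with respect to the noise, an idea familiar from singular stochastic equations \cite{LOTT}.

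\medskip
\begin{proof}
\emph{Step 1: stationary noise.} Let $\mathcal N_\kappa$ be the class of $\xi=(\xi_1,\dots,\xi_n)$ with independent, centred, stationary Gaussian components, where $\xi_k$ has covariance $c_k$ with density of type $(\beta_k,\kappa)$. Let $R=R[\xi]$ solve (\ref{eq:R}) with Hamiltonian $\sum_kF_k\xi_k(t)$, and put $A_k=R^*F_kR$. We claim that, uniformly over $\mathcal N_\kappa$,
\begin{equation}\label{eq:hold}
\E|A_k(u)-A_k(v)|^2\le C|u-v|^{2\gamma_k}.
\end{equation}
By stationarity and unitary invariance of the norm, the left side depends only on $|u-v|$.

Write $\partial_{k,u}$ for the functional derivative with respect to $\xi_k(u)$. For $v<u<t$, Duhamel's formula gives
\begin{equation}\label{eq:der}
\partial_{k,v}\partial_{k,u}R_t=-R_tA_k(u)A_k(v),\qquad
\partial_{k,v}\partial_{k,u}A_l(t)=-\big[A_k(v),[A_k(u),A_l(t)]\big].
\end{equation}
Let $\Psi$ be a smooth functional of the path whose first two derivatives have bounded kernels. Differentiating $\E\Psi(\sqrt\theta\,\xi)$ in $\theta$ and using Gaussian integration by parts, we obtain
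\begin{equation}\label{eq:interp}
\E\Psi(\xi)-\Psi(0)=\int_0^1d\theta\sum_k\iint_{0<v<u<t}c_k(u-v)\,\E(\partial_{k,v}\partial_{k,u}\Psi)(\sqrt\theta\,\xi)\,dv\,du .
\end{equation}
Take $\Psi=|A_l(t)-F_l|^2=2|F_l|^2-2\tr F_lA_l(t)$. By (\ref{eq:der}), its second derivative is $2\tr f_k(u)g_k(v)$, where
\[
f_k(u)=[A_k(u),A_l(t)],\qquad g_k(v)=[F_l,A_k(v)].
\]

Fix $\xi$ and $t_1\le1$. Let $M$ be the supremum of $t^{-2\gamma_l}\E|A_l(t)-F_l|^2$ over all $l$, all $t\in(0,t_1]$ and all the noises $\sqrt\theta\,\xi$ with $\theta\in[0,1]$. It is finite because $|A_l(t)-F_l|\le C\int_0^t|\xi|$. For these noises and $t\le t_1$, Lemma \ref{lem:sob} applies to the $L^2(\mathbb P)$-valued functions $f_k$ and $g_k$, with $\gamma=\gamma_k$ and $b=CMt$. There are two cases for $a$.

If $[F_k,F_l]\neq0$, we take $a^2=C$ and note that $1-2\beta_k\ge2\gamma_l$. If $[F_k,F_l]=0$, then
\[
f_k(u)=[A_k(u)-A_k(t),A_l(t)],\qquad g_k(v)=[F_l,A_k(v)-F_k],
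\]
so we may take $a^2=CMt^{2\gamma_k}$. In both cases
\[
\E[f_k]_{\beta_k}^2+\E[g_k]_{\beta_k}^2\le Ct^{2\gamma_l}+CMt^{1+2\gamma_k-2\beta_k}\le Ct^{2\gamma_l}(1+Mt_1^{2\eta}).
\]
Now (\ref{eq:interp}) and Lemma \ref{lem:bil} give $M\le C(1+Mt_1^{2\eta})$, with $C$ independent of $t_1$ and of $\xi\in\mathcal N_\kappa$. Choosing $Ct_1^{2\eta}\le\frac12$ gives $M\le2C$. This proves (\ref{eq:hold}) for $|u-v|\le t_1$, and for larger separations we use the boundedness of $A_k$.

\emph{Step 2: removing the cutoff.} Let $\xi^{\rm lo}$ and $\xi^{\rm hi}$ be independent noises such that $\xi^{\rm lo}+\sqrt\theta\,\xi^{\rm hi}\in\mathcal N_\kappa$ for all $\theta\in[0,1]$. Suppose that $\xi_k^{\rm hi}$ has a density of type $(\nu_k,\kappa')$ with $0\le\nu_k<\gamma_k$. Condition on $\xi^{\rm lo}$ and apply (\ref{eq:interp}) to
\[
\Psi(\zeta)=2d-2\,\mathrm{Re}\tr\big(R_t[\xi^{\rm lo}]^*R_t[\xi^{\rm lo}+\zeta]\big).
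\]
By (\ref{eq:hold}) and Lemma \ref{lem:sob} we have $\E[A_k]_{\nu_k}^2\le Ct^{1-2\nu_k}$ on $[0,t]$, for $t\le T$. Hence (\ref{eq:der}) and Lemma \ref{lem:bil} give
\begin{equation}\label{eq:lohi}
\E\big|R_t[\xi^{\rm lo}+\xi^{\rm hi}]-R_t[\xi^{\rm lo}]\big|^2\le C\kappa'\sum_kt^{1-2\nu_k}.
\end{equation}

Extend the $Z_k$ independently to negative times, and set
\[
\xi_k^\eps(t)=\int_{-\infty}^th_k^\eps(t-s)\,dZ_k(s).
\]
The densities are $|\omega|^{2\beta_k}|\hat\rho(\eps\omega)|^2$, so all the $\xi^\eps$ lie in one class $\mathcal N_\kappa$. Taking $\xi^{\rm lo}=0$ and $\nu_k=\beta_k$ in (\ref{eq:lohi}), and using stationarity, we see that $R_t[\xi^\eps]$ is equicontinuous in $L^2(\mathbb P)$.

Let $\chi$ be smooth, even and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. In law, $dZ_k$ is the sum of two independent white noises filtered by $\chi(\omega/\Omega)^{1/2}$ and $(1-\chi(\omega/\Omega))^{1/2}$. This splits $\xi^\eps=\xi^{\eps,\rm lo}+\xi^{\eps,\rm hi}$ simultaneously for all $\eps$. The high part has no spectrum in $[-\Omega,\Omega]$. Thus (\ref{eq:lohi}) applies with
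\[
\nu_k=\beta_k+\eta/2,\qquad\kappa'=C\Omega^{-\eta},
\]
and with $\kappa$ independent of $\eps$ and $\Omega$. For fixed $\Omega$, as $\eps,\eps'\to0$,
\[
\E|\xi_k^{\eps,\rm lo}(s)-\xi_k^{\eps',\rm lo}(s)|^2=\frac1{2\pi}\int|\omega|^{2\beta_k}|\hat\rho(\eps\omega)-\hat\rho(\eps'\omega)|^2\chi(\omega/\Omega)\,d\omega\to0 .
\]
Also $|R_t[\xi]-R_t[\zeta]|\le C\int_0^t|\xi-\zeta|$. Letting $\eps,\eps'\to0$ and then $\Omega\to\infty$, we find that $R_t[\xi^\eps]$ is Cauchy in $L^2(\mathbb P)$. The argument also compares two different responses $\rho$, so the limit does not depend on $\rho$.

\emph{Step 3: the remaining terms.} We have $H_t^\eps=\sum_kF_k\xi_k^\eps(t)+P_t^\eps$, where
\[
P_t^\eps=H_0+\sum_k\int_0^t(G_k*\rho_\eps)(t-s)\,dZ_k(s)-\sum_kF_k\int_{-\infty}^0h_k^\eps(t-s)\,dZ_k(s).
\]
By (\ref{eq:h}), $P_t^\eps$ converges in $L^2(\mathbb P)$ for each $t>0$, to a limit independent of $\rho$. Moreover $\|P_t^\eps\|_2\le Ct^{-1/2-\max\beta_k}$, which is integrable on $(0,T)$.

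Write $R_t^\eps=R_t[\xi^\eps]Q_t^\eps$. Then $Q^\eps$ solves (\ref{eq:R}) with Hamiltonian $R[\xi^\eps]^*P^\eps R[\xi^\eps]$, which converges in $L^1(dt\times\mathbb P)$ by dominated convergence. So the unitary matrices $Q_t^\eps$, and with them $R_t^\eps$, converge in $L^2(\mathbb P)$. Finally
\[
\E|Q_{s+\tau}^\eps-Q_s^\eps|^2\le C\int_s^{s+\tau}\|P_r^\eps\|_2\,dr .
\]
This gives equicontinuity, and its integral over $s$ is at most $C\tau$. Since $2\gamma_k\le1$, combining this with (\ref{eq:hold}) proves (\ref{eq:nik}).
\end{proof}

\section{The Closed Loop Below the Threshold}\label{sec:unit}

A strong limit of unitaries is unitary precisely when the adjoints also converge strongly. The danger here is that the input $U_T^{\eps*}\phi$ needed to produce a given output $\phi$ might contain more and more photons as $\eps\to0$. We exclude this by an a priori bound, in the spirit of the conservativity criteria of Chebotarev and Fagnola \cite{CF}.

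\subsection{The Input-Output Relation}

In this subsection $\eps>0$ is fixed and dropped from the notation. In particular $j_t(X)=U_t^{\eps*}XU_t^\eps$.

\begin{lemma}\label{lem:fin}
Each $U_t$ is unitary. For $s\le t$, the operator $U_{t,s}=U_tU_s^*$ commutes with multiplication by bounded, scalar, $\mathcal F_s$-measurable random variables.
\end{lemma}

\begin{proof}
The kernels $\Phi_k$ vanish on some interval $[0,\tau]$ with $\tau>0$. Hence $H_r$ is $\mathcal F_s$-measurable for $r\le s+\tau$. Given the path up to time $s$, equation (\ref{eq:sde}) on $[s,s+\tau]$ therefore describes an ordinary Hudson--Parthasarathy evolution, with constant couplings and a continuous deterministic Hamiltonian. Such an evolution is unitary \cite{HP,Par}. The propagator from $s$ to $t\le s+\tau$ is the direct integral of these unitaries over the past path, so it is unitary and commutes with scalar functions of that path. A general propagator is a finite product of such ones.
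\end{proof}

The identity (\ref{eq:io}) in the next proof is an integrated form of the input-output relation of \cite{Gough}. We derive it again because we need its domain.

\begin{lemma}\label{lem:io}
Equation \textup{(\ref{eq:Y})} holds for $U^\eps$. If $\phi\in\Dom D$, then $w=U_T^*\phi$ belongs to $\Dom D$ and
\begin{equation}\label{eq:Dw}
\|Dw\|\le\|D\phi\|+C\|\phi\|+C\sum_k[x_k]_{\beta_k},\qquad x_k(t)=j_t(F_k)w\quad(0\le t\le T).
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ be real and bounded. The annihilation operator $a=\int g(s)D_{k,s}\,ds$ is the derivative at $\theta=0$ along the shift $dZ_k\mapsto dZ_k+\theta g\,dt$. In (\ref{eq:sde}) this shift adds the drift $\theta(gf_k+X)\psi$, where
\[
X(t)=g(t)L_k-i(\Phi_k*g)(t)
\]
is deterministic and bounded. Let $y=\psi_0\otimes e(f)$. By variation of constants, the shifted version of $U_Ty$ is the norm-convergent series
\[
e^{\theta\int gf_k}\,U_T\sum_{m\ge0}\theta^m\int_{0<t_1<\dots<t_m<T}j_{t_m}(X(t_m))\cdots j_{t_1}(X(t_1))\,y\,dt_1\cdots dt_m .
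\]
Differentiating gives $aU_T=U_T(a+\Gamma_g)$ on $\mathcal E$, with the bounded operator $\Gamma_g=\int_0^Tj_t(X(t))\,dt$. By closure this holds on $\Dom a$, which $U_T$ therefore preserves. Taking adjoints shows that $U_T^*$ preserves $\Dom a^*=\Dom a$. So we have the equality of closed operators
\begin{equation}\label{eq:io}
U_T^*aU_T=a+\int_0^Tg(s)m_k(s)\,ds,\qquad m_k(s)=j_s(L_k)-i\int_s^Tj_t\big(\Phi_k(t-s)\big)\,dt .
\end{equation}
Take $g=1_{[0,s]}$ and add the adjoint. The terms containing $\Phi_k$ cancel, and $\Dom a$ is a core for $Z_k(s)$. This gives (\ref{eq:Y}) with $t=T$, and $T$ is arbitrary.

Next apply (\ref{eq:io}) to $w$, and sum the squared norms over $k$ and over an orthonormal basis of functions $g$. We get $w\in\Dom D$ and
\[
\|Dw\|\le\|D\phi\|+\Big(\sum_k\int_0^T\|m_k(s)w\|^2ds\Big)^{1/2}<\infty .
\]
The contributions of $L_k$ and $G_k$ are at most $C\|\phi\|$. What remains is the $L^2$ norm of $s\mapsto\int h_k(t-s)x_k(t)\,dt$. By (\ref{eq:h}) and Plancherel's theorem it is at most $C[x_k]_{\beta_k}$.
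\end{proof}

\subsection{Photon Number and Unitarity}

\begin{lemma}\label{lem:comp}
Let $W,W'$ be evolutions with zero Hamiltonian and bounded adapted couplings $K_k,K_k'$. Put $\delta_r=\sum_k|K_k(r)-K_k'(r)|$. For $w,w'\in\Dom D$,
\begin{multline*}
|\langle W_tw,W_t'w'\rangle-\langle w,w'\rangle|\\
\le C\int_0^t\big(\|\delta_rW_rw\|+\|\delta_rW_r'w'\|\big)\big(\|w\|+\|w'\|+\|D_rw\|+\|D_rw'\|\big)\,dr,
\end{multline*}
where $C$ depends only on $n$ and on the bound for the couplings.
\end{lemma}

\begin{proof}
For $w,w'\in\mathcal E$, the It\={o} rule applied to (\ref{eq:sde}) gives
\begin{align}
\frac d{dr}\langle Ww,W'w'\rangle=\sum_k\Big\{&\langle WD_{k,r}w,(K_k'-K_k)W'w'\rangle+\langle(K_k-K_k')Ww,W'D_{k,r}w'\rangle\nonumber\\
&+\tfrac12\big\langle Ww,\big(K_k^*(K_k'-K_k)+(K_k-K_k')^*K_k'\big)W'w'\big\rangle\Big\}.\label{eq:ito}
\end{align}
The case $K=K'$ shows that $W$ and $W'$ are isometries. Since $\delta_r$ is scalar, the estimate follows from the Cauchy--Schwarz inequality. It extends from the core $\mathcal E$ to $\Dom D$.
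\end{proof}

\begin{proposition}[Photon number bound]\label{prop:N}
If $\phi\in\Dom D$ is a bounded random vector, then $\sup_\eps\|DU_T^{\eps*}\phi\|<\infty$.
\end{proposition}

\begin{proof}
We drop $\eps$, put $w=U_T^*\phi$, and let constants depend on $\phi$. If $z$ is a bounded, scalar, $\mathcal F_t$-measurable variable, then (\ref{eq:RW}) and Lemma \ref{lem:fin} give
\begin{equation}\label{eq:nd}
\|zW_tw\|=\|zU_tw\|=\|z\phi\|\le\|\phi\|_\infty\|z\|_2 .
\end{equation}
For $s<t$, with $W_{t,s}=W_tW_s^*$, we have
\[
x_k(t)-x_k(s)=W_t^*\big(A_k(t)-A_k(s)\big)W_tw+W_t^*[A_k(s),W_{t,s}]W_sw .
\]
By (\ref{eq:nd}), the first term has norm at most $C\|A_k(t)-A_k(s)\|_2$.

For the second term, write $F_k$ as a linear combination of two unitary matrices. Let $X$ be one of them and put $X_s=R_s^*XR_s$. Let $W'$ have couplings $K_l(r)$ for $r\le s$ and $X_s^*K_l(r)X_s$ for $r>s$. Uniqueness for (\ref{eq:sde}) gives $W_t'=X_s^*W_{t,s}X_sW_s$. Here $\delta_r$ is bounded and vanishes for $r\le s$, so Lemma \ref{lem:comp} yields
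\[
\|[X_s,W_{t,s}]W_sw\|^2=\|W_tw-W_t'w\|^2\le C\int_s^t(1+\|D_rw\|)\,dr .
\]
Set $t=s+\tau$, integrate over $s$ and use (\ref{eq:nik}). We obtain
\[
\int_0^{T-\tau}\|x_k(s+\tau)-x_k(s)\|^2ds\le C\tau^{2\gamma_k}(1+\|Dw\|).
\]
Since $\beta_k<\gamma_k$, Lemma \ref{lem:sob} gives $[x_k]_{\beta_k}^2\le C(1+\|Dw\|)$. Substituting in (\ref{eq:Dw}),
\[
\|Dw\|\le C(1+\|Dw\|)^{1/2}.
\]
The left side is finite by Lemma \ref{lem:io}, so it is bounded independently of $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The limit $R$ of Proposition \ref{prop:R} is adapted and continuous in probability, so we may take it progressively measurable. Let $W$ have zero Hamiltonian and couplings $R^*L_kR$, and put $U_t=R_tW_t$. This is an adapted, strongly continuous process of isometries that does not depend on $\rho$.

Let $w\in\mathcal E$. The vectors $W_r^\eps w$ and $W_rw$ are bounded in $L^4(\mathbb P)$, uniformly in $r$ and $\eps$, because they come from linear equations with uniformly bounded coefficients. For the pair $W^\eps,W$, the variable $\delta_r$ is bounded and tends to zero in $L^4(\mathbb P)$. By Lemma \ref{lem:comp} and H\"older's inequality, $W_T^\eps w\to W_Tw$. Hence $U_T^\eps\to U_T$ strongly.

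For the adjoints, take $\phi$ as in Proposition \ref{prop:N}. Such vectors are dense. Put $w=U_T^{\eps*}\phi$ and $w'=U_T^{\eps'*}\phi$, so that $W_T^\eps w=R_T^{\eps*}\phi$ and $W_T^{\eps'}w'=R_T^{\eps'*}\phi$. Apply Lemma \ref{lem:comp} to the pair $W^\eps,W^{\eps'}$. By (\ref{eq:nd}) and Proposition \ref{prop:N},
\[
\big|\langle R_T^{\eps*}\phi,R_T^{\eps'*}\phi\rangle-\langle w,w'\rangle\big|\le C\Big(\int_0^T\|\delta_r\|_2^2\,dr\Big)^{1/2}\to0\qquad(\eps,\eps'\to0).
\]
The first inner product tends to $\|\phi\|^2=\|w\|^2=\|w'\|^2$, so $\|w-w'\|\to0$. Thus $U_T^{\eps*}$ converges strongly. Its limit is $U_T^*$, which is consequently an isometry, and so $U_T$ is unitary.

As $T$ is arbitrary, $j_r^\eps(X)\to j_r(X)$ strongly for every $r$. By Lemma \ref{lem:io},
\[
U_t^{\eps*}e^{i\lambda Z_k(s)}U_t^\eps=\exp i\lambda\Big(Z_k(s)+\int_0^sj_r^\eps(L_k+L_k^*)\,dr\Big).
\]
The integral is uniformly bounded and converges strongly, so the Dyson series allows us to pass to the limit. This proves (\ref{eq:Y}). The commutation statements follow by conjugation with $U_t$.
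\end{proof}

\section{The Lower Bound}\label{sec:lower}

We now allow an arbitrary deterministic $H_0^\eps(t)$. The idea is to correlate the rotation with a rapidly oscillating linear or quadratic statistic of the record. If the rotation stayed near the identity, the correlation would stay near $-iF_k$ or $-[F_k,F_l]$. At and above the threshold, however, these statistics tend weakly to zero.

\begin{proposition}\label{prop:low}
Suppose that one of the following holds, and define $c_0$ accordingly:
\begin{enumerate}
\item[\textup{(i)}] $F_k\ne0$ and $\beta_k\ge\frac12$, with $c_0=\frac13$;
\item[\textup{(ii)}] $[F_k,F_l]\ne0$ and $\beta_k+\beta_l\ge\frac12$, with $c_0=|[F_k,F_l]|/(10|F_k||F_l|)$.
\end{enumerate}
Then for every $a\ge0$ and every measurable $J\subset(a,T)$, of Lebesgue measure $|J|$,
\[
\liminf_{\eps\to0}\int_J\E|R_t^\eps-R_a^\eps|\,dt\ge c_0|J| .
\]
\end{proposition}

\begin{proof}
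The functions $\Delta^\eps(t)=\E|R_t^\eps-R_a^\eps|$ are uniformly bounded, and
\begin{equation}\label{eq:tri}
\E|R_{u,v}^\eps-I|\le\Delta^\eps(u)+\Delta^\eps(v),\qquad\Delta^\eps(a)=0 .
\end{equation}
It suffices to show that $\Delta\ge c_0$ almost everywhere whenever $\Delta^\eps\to\Delta$ weak-$*$ in $L^\infty(a,T)$ along a sequence $\eps\to0$. By Fatou's lemma, $\liminf\Delta^\eps(b)\le\Delta(b)$ for almost every $b$. Fix such a $b$ that is also a Lebesgue point of $\Delta$. After passing to a subsequence, we may assume that $\lim\Delta^\eps(b)\le\Delta(b)$ and that $R_{b,a}^\eps$ converges weakly in $L^2(\mathbb P)$ to some $X$.

We make three preparations. First, choose an odd $\zeta\in C_c^\infty(-1,1)$ with $\zeta\ge0$ on $(0,1)$ and $\int_0^1\zeta=1$. Put $\zeta_\tau(t)=\tau^{-1}\zeta(t/\tau)$. Since $\int\zeta=0$,
\begin{equation}\label{eq:zeta}
\int|\hat\zeta(\tau\omega)|^2\frac{d\omega}{|\omega|}=C<\infty,\qquad
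\lim_{\tau\to0}\|g*\zeta_\tau\|_{L^1}=0\quad(g\in L^1).
\end{equation}
Second, on $[0,T]$ the operator $I^\beta$ with $\beta>0$ is convolution with $t^{\beta-1}1_{(0,T)}/\Gamma(\beta)$. The corresponding Fourier multiplier is $O((1+|\omega|)^{-\min(\beta,1)})$, and this also holds for $\beta=0$. Third, put $g_k=I^{\beta_k}G_k\in L^1(0,T)$. By (\ref{eq:h}), on $[0,T]$,
\begin{equation}\label{eq:inv}
\Phi_k^\eps*I^{\beta_k}p=\rho_\eps*(F_kp+g_k*p).
\end{equation}

\emph{Case (i).} For small $\tau$ put $p_\tau(u)=\zeta_\tau(b-u)$ and $q_\tau=I^{\beta_k}p_\tau$. The multiplier bound and (\ref{eq:zeta}) show that $q_\tau$ is bounded in $L^2(0,T)$. The integral of $p_\tau$ against any continuous function tends to zero, and the adjoint of $I^{\beta_k}$ preserves continuity. Hence $q_\tau\to0$ weakly as $\tau\to0$.

Gaussian integration by parts and Duhamel's formula give
\[
\E\Big[R_{b,a}^\eps\int_0^Tq_\tau\,dZ_k\Big]=-i\int_a^b\E\big[R_{b,u}^\eps\,(\Phi_k^\eps*q_\tau)(u)\,R_{u,a}^\eps\big]\,du .
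\]
On $(a,b)$ the function $p_\tau$ is a probability density. Letting $\eps\to0$ and using (\ref{eq:tri}) and (\ref{eq:inv}), we get
\[
\Big|\E\Big[X\int_0^Tq_\tau\,dZ_k\Big]+iF_k\Big|\le|F_k|\int_a^bp_\tau(u)\big(\Delta(b)+2\Delta(u)\big)\,du+\|g_k*p_\tau\|_{L^1}.
\]
As $\tau\to0$ this becomes $|F_k|\le3|F_k|\Delta(b)$.

\emph{Case (ii).} Since $c_0\le\frac15$ here, case (i) allows us to assume $\beta_k,\beta_l<\frac12$. Let $\chi$ be a smooth probability density with compact support in $(a,b)$, and put
\[
p_\tau(u,v)=\chi(u)\zeta_\tau(u-v),\qquad q_\tau=(I^{\beta_k}\otimes I^{\beta_l})p_\tau\quad\text{on }[0,T]^2 .
\]
For small $\tau$, the function $p_\tau$ is supported in $(a,b)^2$. Its integral is $1$ over $\{u>v\}$ and $-1$ over $\{u<v\}$. Its Fourier transform is $\hat\chi(\omega+\omega')\hat\zeta(-\tau\omega')$. Using $1+|\omega'|\le(1+|\omega|)(1+|\omega+\omega'|)$ and the rapid decay of $\hat\chi$, we find
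\[
\|q_\tau\|_{L^2}^2\le C_\chi\int(1+|\omega'|)^{-2\beta_k-2\beta_l}|\hat\zeta(\tau\omega')|^2d\omega' .
\]
By (\ref{eq:zeta}) this is bounded in $\tau$. As before, $q_\tau\to0$ weakly. Since $k\ne l$, the map $q\mapsto\iint q(s,r)\,dZ_k(s)\,dZ_l(r)$ is an isometry, so the image $\Xi_\tau$ of $q_\tau$ tends weakly to zero in $L^2(\mathbb P)$.

Define linear maps on tensor products of matrices by
\[
\Theta_{u,v}^\eps(P\otimes P')=\begin{cases}\E[R_{b,u}^\eps PR_{u,v}^\eps P'R_{v,a}^\eps],&u>v,\\ \E[R_{b,v}^\eps P'R_{v,u}^\eps PR_{u,a}^\eps],&u<v.\end{cases}
\]
They are uniformly bounded. Two integrations by parts give
\[
\E[R_{b,a}^\eps\Xi_\tau]=-\iint_{(a,b)^2}\Theta_{u,v}^\eps\Big(\big((\Phi_k^\eps\otimes\Phi_l^\eps)*q_\tau\big)(u,v)\Big)\,du\,dv .
\]
By (\ref{eq:inv}), as $\eps\to0$ the argument of $\Theta^\eps$ converges in $L^1$ to $(F_k\otimes F_l)p_\tau+r_\tau$. Each of the three terms of $r_\tau$ contains a convolution of $p_\tau$ with $g_k$ in $u$, or with $g_l$ in $v$. By (\ref{eq:zeta}), $\|r_\tau\|_{L^1}\to0$ as $\tau\to0$. (For the convolution in $u$, first replace $\chi(u)$ by $\chi(v)$, which costs $O(\tau)$ in $L^1$.)

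If all the propagators were replaced by $I$, the term $(F_k\otimes F_l)p_\tau$ would contribute exactly $-[F_k,F_l]$. We bound the cost of this replacement by (\ref{eq:tri}) and let $\eps\to0$:
\[
\big|\E[X\Xi_\tau]+[F_k,F_l]\big|\le|F_k||F_l|\iint|p_\tau|\big(\Delta(b)+2\Delta(u)+2\Delta(v)\big)\,du\,dv+C\|r_\tau\|_{L^1}.
\]
Letting $\tau\to0$ gives
\[
|[F_k,F_l]|\le|F_k||F_l|\Big(2\Delta(b)+8\int\chi\Delta\Big).
\]
Finally take $\chi\le2/s$ with support in $(b-s,b)$ and let $s\to0$. We obtain $\Delta(b)\ge c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By (\ref{eq:RW}), $V^\eps=R^\eps\tilde V^\eps$, where $\tilde V^\eps$ solves a linear It\={o} equation whose coefficients are bounded in terms of the $L_k$ alone. Its inverse solves an equation of the same kind. Hence, for $0\le a\le t\le T$,
\begin{equation}\label{eq:Vt}
\|\tilde V_t^\eps-\tilde V_a^\eps\|_2\le C\sqrt{t-a},\qquad\|(\tilde V_a^\eps)^{-1}\|_2\le C .
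\end{equation}
From $(R_t^\eps-R_a^\eps)\tilde V_a^\eps=V_t^\eps-V_a^\eps-R_t^\eps(\tilde V_t^\eps-\tilde V_a^\eps)$ we deduce
\begin{equation}\label{eq:RV}
\E|R_t^\eps-R_a^\eps|\le C\big(\|V_t^\eps-V_a^\eps\|_2+\sqrt{t-a}\big).
\end{equation}

Suppose that $V_t^{\eps_m}\to V_t$ for all $t$ in a subset of $(0,T)$ of positive measure, and let $\delta>0$. The limit is a measurable map into the separable space $L^2(\mathbb P)$. So there is a subset $J'$ of positive measure on which $|t-t'|\le\delta^2$ and $\|V_t-V_{t'}\|_2\le\delta$. Choose $a\in J'$ such that $J=J'\cap(a,T)$ has positive measure. By (\ref{eq:RV}), bounded convergence and Proposition \ref{prop:low}, we have $c_0|J|\le2C\delta|J|$. This is false for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
The matrix $R^\eps\otimes\overline{R^\eps}$ solves (\ref{eq:R}) with every self-adjoint matrix $F$ in (\ref{eq:H}) replaced by $F\otimes I-I\otimes\overline F$. This substitution annihilates only scalars. It also preserves non-commutativity, since a non-zero commutator is traceless and hence not scalar. So Proposition \ref{prop:low} applies to $R^\eps\otimes\overline{R^\eps}$, with a constant $c_0$ that is independent of the gains.

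Take $a=0$ and $J=(0,t)$, with $t\le1$. Since $|R\otimes\overline R-I|^2=2(d^2-|\tr R|^2)$, Jensen's inequality gives
\[
\limsup_{\eps\to0}\frac1t\int_0^td^{-2}\,\E|\tr R_s^\eps|^2ds\le1-\frac{c_0^2}{2d^2}.
\]
By (\ref{eq:Vt}), replacing $R_s^\eps$ by $V_s^\eps$ changes the left side by at most $C\sqrt t$, where $C$ depends only on $d$ and the $L_k$. Take $c=c_0^2/4d^2$ and $t_0\le1$ with $C\sqrt{t_0}\le c$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Order One}

Let $n=1$ and $\alpha=1$, and put $H_t=H_0+\int_0^tG(t-s)\,dZ_s$. The time integral of the derivative term in (\ref{eq:H}) tends to $FZ_t$. Hence $R_t=e^{-iFZ_t}Q_t$, where $Q$ solves (\ref{eq:R}) with Hamiltonian $e^{iFZ_t}H_te^{-iFZ_t}$, and
\[
dR=\big(-iF\,dZ-\tfrac12F^2dt-iH_t\,dt\big)R .
\]
By the It\={o} rule, $U=RW$ has coefficients $\big(I,\,L-iF,\,H_t+\tfrac12(FL+L^*F)\big)$. These are the coefficients of the PID filter of \cite{Gough}, so Theorem \ref{thm:main}(a) extends that model.

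\subsection{Orders Above One}

Let $n=1$ and $1<\alpha<\frac32$, with $L$, $H_0$ and $G$ equal to zero. Then
\[
U_t=\exp\Big(-\frac{iF}{\Gamma(2-\alpha)}\int_0^t(t-s)^{1-\alpha}dZ_s\Big).
\]
For vacuum input, the coherence between eigenvectors of $F$ whose eigenvalues differ by $\lambda$ is multiplied by
\[
\exp\Big(-\frac{\lambda^2\,t^{3-2\alpha}}{2(3-2\alpha)\Gamma(2-\alpha)^2}\Big).
\]
For $\lambda\ne0$ this has infinite slope at $t=0$, which no controlled flow with bounded coefficients can reproduce.

For a second example, consider a decaying qubit with one homodyne detector and $F=\sigma_y$. Every order in $[1,\frac32)$ is allowed. Now split the emitted light between two detectors, so that $L_1\propto\sigma_-$ and $L_2\propto i\sigma_-$, and feed back through $F_1=\sigma_y$ and $F_2=\sigma_x$. At order $4/3$ each loop has a unitary limit when the other is switched off, but the two together have none. The unequal orders $1.4$ and $1.05$ can be used together.

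\subsection{Differentiating the Photocurrent}

For a single channel with derivative action only, we can identify the reduced dynamics beyond the threshold. This includes $\alpha=2$, the derivative of the photocurrent left aside in \cite{Chen}. The answer is a Zeno dynamics of the kind discussed in \cite{FP}.

\begin{proposition}
Let $n=1$, $G=0$ and $\alpha\ge\frac32$, with $H_0$ fixed. Let $\mathscr L$ be the open-loop Lindblad generator on density matrices determined by $L$ and $H_0$. Let $\mathscr P\varrho=\sum_iP_i\varrho P_i$, where the $P_i$ are the spectral projections of $F$. Then for every $t>0$,
\[
\lim_{\eps\to0}\E[V_t^\eps\varrho V_t^{\eps*}]=e^{t\mathscr P\mathscr L\mathscr P}\mathscr P\varrho .
\]
\end{proposition}

\begin{proof}
Put $k^\eps(t)=\int_0^th^\eps$ and $\theta_t=\int_0^tk^\eps(t-s)\,dZ_s$, so that $H_t^\eps=H_0+F\dot\theta_t$. For $0<\delta<t$, the conditional law of $\theta_t$ given $\mathcal F_{t-\delta}$ is Gaussian, with variance
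\[
v_\eps(\delta)=\eps^{1-2\beta}\int_0^{\delta/\eps}k^1(s)^2ds .
\]
This tends to infinity as $\eps\to0$. For $\beta>\frac12$ that is clear, and for $\beta=\frac12$ it follows from $k^1(s)\sim(\pi s)^{-1/2}$.

Let $\mathscr U_\theta\varrho=e^{i\theta F}\varrho e^{-i\theta F}$ and $\varrho_t=\mathscr U_{\theta_t}(V_t^\eps\varrho V_t^{\eps*})$. Then $\varrho_t$ solves a linear It\={o} equation with coefficients bounded uniformly in $\eps$. Its drift is
\[
\mathscr U_{\theta_t}\mathscr L\mathscr U_{-\theta_t}\varrho_t=\sum_\lambda e^{i\lambda\theta_t}\mathscr L_\lambda\varrho_t ,
\]
where the sum is finite and the $\mathscr L_\lambda$ are constant maps. Since $\|\varrho_t-\varrho_{t-\delta}\|_2\le C\sqrt\delta$,
\[
|\E\,e^{i\lambda\theta_t}\varrho_t|\le C\big(\sqrt\delta+e^{-\lambda^2v_\eps(\delta)/2}\big).
\]
So the left side tends to zero for $\lambda\ne0$. Gronwall's inequality now gives $\E\varrho_t\to e^{t\mathscr L_0}\varrho$. The constant term of the trigonometric polynomial $\mathscr U_{-\theta}$ is $\mathscr P$, so the same estimate gives $\E\,\mathscr U_{-\theta_t}\varrho_t\to\mathscr Pe^{t\mathscr L_0}\varrho$. Finally $\mathscr P\mathscr U_\theta=\mathscr P$ implies $\mathscr P\mathscr L_0=\mathscr P\mathscr L\mathscr P$, and the formula follows.
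\end{proof}

The limit depends neither on the order nor on the size or sign of a non-zero gain. On average, the loop acts as a continual projective measurement of $F$ whose outcomes are discarded.

\section{Conclusion}

For a finite-level plant, the PID model of \cite{Gough} extends to derivatives of order greater than one, with a unitary closed loop and with the input and output pictures still equivalent. With a common order, the extension stops at $3/2$ for commuting feedback operators and at $5/4$ otherwise, and both endpoints are excluded. The thresholds do not depend on the couplings, on the regular part of the controller, or on the size of the non-zero gains. No deterministic Hamiltonian correction raises them.

We have assumed homodyne detection, trivial scattering and one derivative term for each channel. Several singular terms on the same channel would bring in correlated noises, and oscillator plants would bring in unbounded operators. Neither case is covered here.

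\end{document}
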